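# A SHORT PROOF OF GLOBAL OPTIMALITY FOR S³ONC SOLUTIONS OF MINIMAX CONCAVE PENALIZED GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernandez, Lee, Tong and Liu studied generalized linear models with the minimax concave penalty (MCP). Their main theorem says that, with high probability, a point that satisfies the significant subspace second-order necessary conditions (S³ONC) and has a small objective value is both the oracle solution and a global minimizer. This paper derives the theorem from one union bound and one completed square. The proof is self-contained, removes one of the three numerical hypotheses, and improves the probability bound. The published signal strength condition omits a curvature factor, and we show by example that the statement can fail without it. We prove the theorem in full with the factor restored. We also prove it as printed under a mild restriction, which covers every case in which the original derivation may drop the factor.

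**Keywords.** Generalized linear model; Global optimization; Minimax concave penalty; Oracle solution; Significant subspace second-order necessary conditions.

## 1. Introduction

The subject of this paper is the global optimality of local solutions in sparse, high-dimensional estimation. Let $X=(x_1,\dots,x_n)^\intercal$ be a fixed $n\times p$ matrix, and let the responses satisfy $\mathbb E[y_i]=\psi'(x_i^\intercal\beta^{true})$ for a known function $\psi$ and an unknown sparse vector $\beta^{true}$. The estimation problem is

$$\min_{\beta\in\mathbb R^p}\Big[\mathscr Q(\beta):=\mathscr L(\beta)+\sum_{j=1}^pP_\lambda(|\beta_j|)\Big],\qquad \mathscr L(\beta):=\frac1n\sum_{i=1}^n\big[\psi(x_i^\intercal\beta)-y_ix_i^\intercal\beta\big],\tag{1.1}$$

where $P_\lambda(u)=\int_0^u(\lambda-v/a)_+\,dv$, with $a,\lambda>0$, is the MCP of Zhang [11].

Problems of this kind are strongly NP-hard in the worst case [3], but they behave much better under statistical assumptions. For least squares, Zhang and Zhang [12] related the global minimizer to sparse local solutions and to the oracle solution. Fan, Xue and Zou [5] showed that local linear approximation reaches the oracle solution. Liu, Yao, Li and Ye [8] introduced the S³ONC and obtained oracle recovery in linear regression regardless of the algorithm used. Building on [8], Hernandez, Lee, Tong and Liu [6, Theorem 3.1] gave conditions under which an S³ONC solution of (1.1) in a sublevel set is both oracle and globally optimal.

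The proof in [6], the only one known to us, uses eight lemmas and a tail inequality for quadratic forms [7]. It bounds the sparsity of the error on one event and proves two prediction bounds on another. It then excludes missed variables and false variables in turn, and repeats the argument for a global minimizer. We show that most of these stages can be omitted. The key is to let the noise bound for a vector $\beta$ grow with its *excess* support size $\|\beta\|_0-\|\beta^{true}\|_0$. A single inequality, (A.1) below, then shows that there is no excess and that no true variable is missed.

Several ingredients come from earlier work. The comparison of $\mathscr Q(\beta)$ with $\mathscr Q(\beta^{true})$, and the fact that S³ONC solutions have no small nonzero entries, are as in [6, 8]. The order of the argument, first bounding the model size by the true size and then excluding missed variables, follows Zheng, Fan and Lv [13]. They treat global minimizers of thresholded least squares over sparse vectors. Weighted union bounds over all models are classical [2], and were applied to generalized linear models in [1]. Removing small entries by coordinatewise concavity is an idea from exact relaxations of the $\ell_0$ penalty [4, 9], and the covering argument is standard [10]. Everything we need from these sources is proved here.

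Section 2 gives the assumptions, and Section 3 states the results. Section 4 shows why the printed theorem needs a correction, and Section 5 concludes. The proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and $X_j$ is the $j$th column of $X$. We write $\mathscr S$ for the support of $\beta^{true}$, $s:=|\mathscr S|$, and $\beta_{\min}:=\min_{j\in\mathscr S}|\beta_j^{true}|$. Conditions on $\beta_{\min}$ are void when $s=0$. An *oracle solution* is a minimizer of $\mathscr L$ among the vectors that vanish outside $\mathscr S$.

## 2. Setups, Preliminaries, and Assumptions

**2.1. Setups and assumptions.** We use the assumptions of [6], writing $m$ and $r$ for their $\tilde p^*$ and $r_{\tilde p^*}$. Only the part of their (A3) stated here is needed.

- **(A1)** We have $0<b_l\le\psi''\le b_u$, and $\|X_j\|^2/n<K<(ab_u)^{-1}$ for all $j$.
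- **(A2)** The noise $W:=y-\mathbb E[y]$ satisfies $\mathbb P[|W^\intercal v|\ge u]\le2e^{-u^2/(2\sigma^2)}$ for all unit vectors $v$ and all $u>0$.
- **(A3)** There are $r>0$ and an integer $m$ with $\max\{1,2s\}\le m\le p$ such that $\|X\delta\|^2/n\ge r\|\delta\|^2$ whenever $\|\delta\|_0\le m$.

**Remark 2.1.** We take the bounds on $\psi''$ to hold on $\mathbb R$. This also covers the case where they hold only on an interval $\Theta$ to which the linear predictors are confined. To compare a solution $\beta^*$ with a feasible $\beta$, choose a compact subinterval of $\Theta$ containing all $x_i^\intercal\beta$, $x_i^\intercal\beta^*$ and $x_i^\intercal\beta^{true}$. Continue $\psi$ past its endpoints by second-order Taylor polynomials. The new function satisfies (A1) on $\mathbb R$, and the event used in our proof is unchanged.

**2.2. Preliminaries on S³ONC.**

**Definition 2.1** ([6, 8])**.** A vector $\beta^*$ is an *S³ONC solution* if

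$$0\in\nabla_j\mathscr L(\beta^*)+P_\lambda'(|\beta_j^*|)\,\partial|\beta_j^*|\qquad(1\le j\le p),\tag{2.1}$$

and $\partial^2\mathscr Q(\beta^*)/\partial\beta_j^2\ge0$ whenever $\beta_j^*\ne0$ and this derivative exists. Here $\partial|\cdot|$ is the subdifferential of the absolute value.

**Definition 2.2.** A vector $\beta$ is *thresholded* if no $|\beta_j|$ lies in $(0,a\lambda)$.

The maximum of $P_\lambda$ is $\tau:=P_\lambda(a\lambda)=a\lambda^2/2$, and it is attained on all of $[a\lambda,\infty)$. A thresholded vector therefore has total penalty exactly $\tau\|\beta\|_0$.

## 3. Main Results

Fix $t>0$ and put

$$\chi:=m+2\sqrt{mt}+2t,\qquad\varepsilon:=\frac{\sigma^2\chi}{b_ln},\qquad\eta:=\Big(\frac{pe}{m}\Big)^me^{-t}.$$

**Theorem 3.1.** *Let (A1)–(A3) hold, let $\Gamma\ge0$, and suppose that*

$$\Gamma+\varepsilon<\tau\qquad\text{and}\qquad\beta_{\min}^2\ge\frac8{rb_l}\Big(\varepsilon+\frac23\tau\Big).\tag{3.1}$$

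*Then, with probability at least $1-\eta$, every S³ONC solution $\beta^*$ with $\mathscr Q(\beta^*)\le\mathscr Q(\beta^{true})+\Gamma$ is the unique oracle solution and the unique global minimizer of (1.1).*

We next state the theorem of [6] in our notation. For $t'>0$, let $h:=1+2\sqrt{t'}+2t'$ and $\eta':=\sum_{d=m+1}^p(pe^{-t'})^d$. (This geometric sum appears in closed form in [6].) The numerical hypotheses there are

$$\text{(i)}\ \ \Gamma<\tau-\varepsilon,\qquad\text{(ii)}\ \ \tau>\frac{\sigma^2h}{2nb_l}+\frac{\sigma^2sh/n+\Gamma b_l}{b_l(m-2s+1)},\qquad\text{(iii)}\ \ \beta_{\min}^2>\frac8{rb_l}(\varepsilon+M).$$

Two values of $M$ must be distinguished:

$$M_{\rm derived}:=\min\Big\{\frac{\lambda^2s}{b_lr},\ \tau s+\Gamma\Big\},\qquad M_{\rm printed}:=\min\Big\{\frac{\lambda^2s}{r},\ \tau s+\Gamma\Big\}.$$

The calculation in [6] yields the first, while the statement displays the second. The change occurs in the proof of [6, Lemma A.4], where the coefficient $8\lambda^2/(b_l^2r)$ becomes $8\lambda^2/(b_lr)$. That step is justified if $b_l\ge1$, and it is not needed if the second entry attains the minimum. Section 4 shows that the printed statement is false without some restriction.

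**Corollary 3.1** ([6, Theorem 3.1])**.** *Let (A1)–(A3) hold, and let $\beta^*$ be an S³ONC solution with $\mathscr Q(\beta^*)\le\mathscr Q(\beta^{true})+\Gamma$, where $\Gamma\ge0$. Assume (i), (ii), and (iii) with $M=M_{\rm derived}$. Then*

(a) *$\beta^*$ is an oracle solution with probability at least $1-\eta-\eta'$;*

(b) *$\beta^*$ is both an oracle solution and a global minimizer of (1.1) with probability at least $1-2\eta-2\eta'$.*

*The same holds with $M=M_{\rm printed}$ if $s=0$, if $M_{\rm printed}=\tau s+\Gamma$, or if $ar\le3s$. The last condition is automatic when $3sb_u\ge1$.*

**Remark 3.1.** The printed form is thus proved whenever $b_l\ge1$, which includes linear regression. It is also proved for logistic regression with $b_u=1/4$ and $s\ge2$.

**Remark 3.2.** Theorem 3.1 does not use (ii), and it replaces $M$ by $2\tau/3$, which does not grow with $s$. Its failure probability is $\eta$ rather than $2\eta+2\eta'$. The proof does not presuppose that a global minimizer exists. It also uses (A2) exactly as stated, whereas the inequality of [7] requires a bound on the moment generating function.

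## 4. A Numerical Counterexample

This section concerns only the missing factor and plays no part in the proofs. Let $n=200$ and $p=m=2$, and let $X$ have entries $\pm1$ and orthogonal columns. Take

$$\psi(u)=u^2/200,\quad a=50,\quad\lambda=1,\quad\beta^{true}=(50,0)^\intercal,\quad\Gamma=0,\quad t=t'=8,$$

and let the $W_i$ be independent and uniform on $\{\pm1/4\}$. Then (A1) and (A3) hold with $b_l=b_u=1/100$, $K=3/2$ and $r=1$. Hoeffding's inequality gives (A2) with $\sigma=1/4$.

Here $\tau=25$, $\varepsilon=13/16$ and $M_{\rm printed}=1$. Condition (i) holds, the right side of (ii) is less than $2$, and the printed (iii) reads $2500>1450$. The printed conclusion (a) would therefore hold with probability at least $1-e^{-6}$.

However, $\mathscr L(\beta)=\|\beta\|^2/200-g^\intercal\beta$, where $g=X^\intercal y/n$ always satisfies $g_1\in[1/4,3/4]$ and $|g_2|\le1/4$. Since $|g_j|\le\lambda$, the vector $\beta^*=0$ is an S³ONC solution. Moreover,

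$$\mathscr Q(0)=0\le37.5-50g_1=\mathscr Q(\beta^{true}).$$

The oracle solution is $(100g_1,0)^\intercal\ne0$, so $\beta^*$ is never an oracle solution.

## 5. Conclusions

On thresholded vectors, the MCP charges $\tau$ for each variable. Under (i), each variable beyond the true model size costs more than the noise can repay. Under the signal condition, dropping a true variable loses more than it saves. These two facts determine the support, and both the oracle property and global optimality follow on the same event.

## Appendix A. Proofs

Section A.1 proves the results of Section 3 from two short lemmas, which are proved in Section A.2.

### A.1. Proof of main results.

*Proof of Theorem 3.1.* Work on the event of Lemma A.2. We claim that *every thresholded $\beta$ with $\mathscr Q(\beta)\le\mathscr Q(\beta^{true})+\Gamma$ has support $\mathscr S$.* Put

$$\delta:=\beta-\beta^{true},\qquad k:=\max\{1,\|\beta\|_0-s\},\qquad z:=\sqrt{b_l/(2n)}\,\|X\delta\|.$$

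Since $\nabla\mathscr L(\beta^{true})=-X^\intercal W/n$ and $\psi''\ge b_l$, Lemma A.2 gives

$$\mathscr L(\beta)-\mathscr L(\beta^{true})\ge z^2-W^\intercal X\delta/n\ge z^2-2z\sqrt{k\varepsilon}.$$

The penalty of $\beta$ is $\tau\|\beta\|_0$, and that of $\beta^{true}$ is at most $\tau s$. Completing the square and using $\Gamma+\varepsilon<\tau$, we get

$$\big(z-\sqrt{k\varepsilon}\big)^2+\tau\big(\|\beta\|_0-s\big)\le k\varepsilon+\Gamma<k\tau.\tag{A.1}$$

Hence $\|\beta\|_0-s<k$. By the definition of $k$, this forces $k=1$ and $\|\beta\|_0\le s$.

Suppose that $\beta$ vanishes at exactly $q\ge1$ indices of $\mathscr S$. Then $s-\|\beta\|_0\le q$, so (A.1) gives

$$z<\sqrt\varepsilon+\sqrt{(q+1)\tau}\le\sqrt q\,\big(\sqrt\varepsilon+\sqrt{2\tau}\big).$$

Also $\|\delta\|^2\ge q\beta_{\min}^2$ and $\|\delta\|_0\le2s\le m$. By (A3) and the inequality $(u+v)^2\le4u^2+\frac43v^2$,

$$\frac{rb_l}2\beta_{\min}^2\le\frac{z^2}q<\big(\sqrt\varepsilon+\sqrt{2\tau}\big)^2\le4\Big(\varepsilon+\frac23\tau\Big).$$

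This contradicts (3.1). So the support of $\beta$ contains $\mathscr S$ and has at most $s$ elements, which proves the claim.

By Lemma A.1, $\beta^*$ is thresholded, so its support is $\mathscr S$. For $j\in\mathscr S$ we have $P_\lambda'(|\beta_j^*|)=0$, and (2.1) gives $\nabla_j\mathscr L(\beta^*)=0$. By (A1) and (A3), $\mathscr L$ is strictly convex on the vectors vanishing outside $\mathscr S$. Thus $\beta^*$ is the unique oracle solution.

Finally, suppose that $\mathscr Q(\beta)\le\mathscr Q(\beta^*)$. If $\beta$ is thresholded, the claim shows that it has the same support and penalty as $\beta^*$. Then $\mathscr L(\beta)\le\mathscr L(\beta^*)$, so $\beta=\beta^*$. If $\beta$ is not thresholded, Lemma A.1 gives a thresholded $\beta'$ with $\mathscr Q(\beta')<\mathscr Q(\beta^*)$, which the previous case excludes. Thus $\beta^*$ is the unique global minimizer. □

*Proof of Corollary 3.1.* Condition (i) is the first half of (3.1), and $\eta'\ge0$. It therefore suffices to check that $M\ge2\tau/3$ when $s\ge1$. Applying (A3) to a coordinate vector gives $r<K$, so $ar<1/b_u\le1/b_l$. In particular, $3sb_u\ge1$ implies $ar\le3s$. The entries of the two minima satisfy

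$$\tau s+\Gamma\ge\tau,\qquad\frac{\lambda^2s}{b_lr}=\frac{2\tau s}{arb_l}>2\tau,\qquad\frac{\lambda^2s}r=\frac{2\tau s}{ar},$$

and the last is at least $2\tau/3$ when $ar\le3s$. □

### A.2. Central lemmas and their proofs.

**Lemma A.1.** *Under (A1), every S³ONC solution is thresholded. If $\beta$ is not thresholded, then some thresholded $\beta'$ has $\mathscr Q(\beta')<\mathscr Q(\beta)$.*

*Proof.* Wherever $0<|\beta_j|<a\lambda$,

$$\frac{\partial^2\mathscr Q}{\partial\beta_j^2}=\frac1n\sum_{i=1}^n\psi''(x_i^\intercal\beta)x_{ij}^2-\frac1a\le b_uK-\frac1a<0.$$

This proves the first assertion. It also shows that $\mathscr Q$ is strictly concave in $\beta_j$ on $[0,a\lambda]$ and on $[-a\lambda,0]$. Moving such a coordinate to the better endpoint of its interval strictly decreases $\mathscr Q$. Doing so for each such coordinate in turn gives $\beta'$. □

**Lemma A.2.** *Let (A2) hold and let $\max\{1,2s\}\le m\le p$. With probability at least $1-\eta$, every $\beta\in\mathbb R^p$ satisfies*

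$$W^\intercal X\delta\le\sigma\sqrt{2k\chi}\,\|X\delta\|,\qquad\text{where }\delta=\beta-\beta^{true},\quad k=\max\{1,\|\beta\|_0-s\}.$$

*Proof.* We may assume that $\eta<1$. Then $t\ge m$, so $\chi\ge3m+2t$ and $\frac{49}{64}\chi\ge t+2.8m$. From $m\ge\max\{1,2s\}$ we also have $s+1\le m$ and $10\cdot25^s\le16^m\le e^{2.8m}$.

Fix $T\subseteq\{1,\dots,p\}$ with $|T|=s+k$ and $k\ge1$. Let $V_T$ be the span of the columns indexed by $\mathscr S\cup T$, so that $\dim V_T\le2s+k$. Let $\Pi_T$ be the orthogonal projection onto $V_T$.

Choose a maximal $\frac12$-separated set $N$ of unit vectors in $V_T$. The open balls of radius $\frac14$ around its points are disjoint and lie in a ball of radius $\frac54$, so $|N|\le5^{2s+k}$. By maximality, each unit vector $u\in V_T$ has some $v\in N$ with $u^\intercal v=1-\frac12\|u-v\|^2\ge\frac78$. Hence $\max_{v\in N}W^\intercal v\ge\frac78\|\Pi_TW\|$, and (A2) gives

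$$\mathbb P\big[\|\Pi_TW\|>\sigma\sqrt{2k\chi}\big]\le2\cdot5^{2s+k}e^{-\frac{49}{64}k\chi}\le\big(10\cdot25^se^{-t-2.8m}\big)^k\le e^{-kt}.$$

Since $|T|\le k(s+1)\le km$, we have

$$e^{-kt}=\eta^ke^{-km}(m/p)^{km}\le\eta e^{-m}(m/p)^{|T|}.$$

Summing over all $T$ bounds the total failure probability by $\eta e^{-m}(1+m/p)^p\le\eta$.

Outside these failure events, take any $\beta$, with $k$ as in the statement. Its support lies in some $T$ of size $s+k$, because $s+1\le p$. Then $X\delta\in V_T$, so

$$W^\intercal X\delta\le\|\Pi_TW\|\,\|X\delta\|\le\sigma\sqrt{2k\chi}\,\|X\delta\|.\qquad\square$$
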